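\documentclass[12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}

\title[Catastrophe times for microtubules]{Catastrophe times for microtubules with cooperative hydrolysis and rescue by remnants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We find the catastrophe time, to leading logarithmic order, in lattice models of a microtubule where hydrolysis spreads by fronts, starts spontaneously at a rate $r\to0$, and leaves remnants which can restart growth. We assume a fixed number of protofilaments, a tip of bounded roughness, additive finite-range hydrolysis, no attachment to a fully hydrolyzed tip, and growth faster than the forward front. If shrinking is faster than the backward front, the catastrophe time is $\exp\{(1+o(1))\log^2(1/r)/(4\log q)\}$, where $q$ is the cross-ratio of the four speeds. If it is slower, the time is of order $1/r$. In both cases its law is asymptotically exponential. For a tandem queue, a Khintchine-Pollaczek formula then gives the limiting length distribution.
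\end{abstract}

\maketitle

\section{Introduction}

Let $L_t$ be the length at time $t$ of a polymer made of $N$ parallel strands. Monomers attach at its tip and are then {\em red}. A red monomer turns {\em blue} at a rate of order one if there are blue monomers nearby, and at a small rate $r$ otherwise. While the tip is red the polymer grows with speed $V$. While it is blue nothing attaches, and the polymer shrinks with speed $W$. A blue region spreads towards the tip with speed $v_+$ and away from it with speed $v_-$. We suppose that $V>v_+$ and that the polymer starts with a long red end. The {\em catastrophe time} $\tau$ is the first time at which no red monomer is left.

In this paper we determine the size of $\tau$ as $r\to0$, for every $N$ and all local rates satisfying the assumptions of section \ref{S:pre}. If $v_-<W$, then, in probability,
\begin{equation}\label{E:main}
\frac{\log\tau}{\log^2(1/r)}\longrightarrow\frac1{4\log q},
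\qquad
q=\frac{(V+v_-)(W+v_+)}{(V-v_+)(W-v_-)}.
\end{equation}
Thus the lattice and the rates enter only through the cross-ratio of $V,v_+,-v_-,-W$. For the time of the first shortening by $r^{-a}$ layers, $0<a\le1/2$, the same formula holds with $a(1-a)$ in place of $1/4$. If $v_->W$, then $\tau$ is of order $1/r$. In both cases $\tau$ is asymptotically exponential and the polymer grows with speed $V$ until time $\tau$. This is the growth phase postulated in the two-state model of Dogterom and Leibler \cite{DL}.

The two extreme mechanisms have been studied in detail. For purely {\em vectorial} hydrolysis ($r=0$) on one strand, exact formulas are given by Ranjith et al.\ \cite{RLMJ}, and by Bauer \cite{Bauer}, who treats the polymer as a tandem queue. If $V>v_+$, a long red end is then unlikely ever to be lost. For purely {\em random} hydrolysis (no fronts) on one strand, see Antal et al.\ \cite{Antal} and the rigorous work \cite{HM,HE}. The combination of the two is the {\em cooperative} model of Flyvbjerg, Holy and Leibler \cite{FHL1,FHL2}. They, and later Jemseena and Gopalakrishnan \cite{JG}, compute the rate at which the topmost red stretch is lost, and find it to be of order $r$ when $V>v_+$. Li, Lipowsky and Kierfeld \cite{LLK} describe the red islands behind the tip during steady growth. We know of no earlier asymptotics, rigorous or not, for the catastrophe time of the cooperative model in which these islands are allowed to stop a shortening.

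\subsection{Motivation}

In a microtubule the strands are the protofilaments, usually $13$ of them. Red and blue stand for GTP- and GDP-bound tubulin, and the change of color is hydrolysis. A basic task of the theory of dynamic instability is to compute the frequency of catastrophes from these molecular events.

The theory of \cite{FHL1,FHL2} does so by identifying catastrophe with the loss of the topmost red stretch. As Margolin et al.\ \cite{Margolin} point out, this rests on a postulate: the red monomers further down, the {\em remnants}, must be unable to rescue the microtubule. Otherwise a rescue would often follow at once. Remnants have since been observed in cells, and linked to rescue \cite{Dimitrov}. Our results say what happens when the postulate is dropped. The order $r$ for the frequency survives if hydrolysis runs backwards faster than the polymer shrinks. If shrinking is the faster process, the frequency is smaller than every power of $r$.

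\subsection{Further motivation}

Here is a heuristic for \eqref{E:main}. Suppose the tip turns around at time $0$ and level $0$, so that it follows the tent $\min(Vt,-Wt)$. It keeps descending only as long as the points $(t,-Wt)$ are blue. A spontaneous hydrolysis close to the tip at time $-y$ colors a cone in space-time, and this cone contains $(t,-Wt)$ for
\[
\frac{V-v_+}{W+v_+}\,y<t<\frac{V+v_-}{W-v_-}\,y .
\]
The endpoints have ratio $q$, and no point under the tent does better. So one spontaneous event is needed at each of the scales $y=1,q,q^2,\dots$. The event at scale $y$ has probability about $\min(1,ry^2)$, and the product of these numbers gives \eqref{E:main}. A squared logarithm arises from a hierarchy of scales also in the East model \cite{AD}, by a different mechanism.

The main difficulty is to exclude cheaper routes, on which the tip stalls, or is rescued and loses its red end many times. We do this by looking at the local maxima of $L_t-Ut$, for a speed $U$ between $v_+$ and $V$. We do not treat the cases $V\le v_+$ and $v_-=W$, nor the corrections to \eqref{E:main}.

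\subsection{Structure of this paper}
Section \ref{S:pre} defines the model and collects three estimates. Section \ref{S:cat} proves matching bounds for the probability of a long shortening, and deduces the results stated above. In section \ref{S:example} we specialize to the tandem queue of \cite{Bauer}, add slow rescue, and compute the length distribution.

\section{Preliminaries}\label{S:pre}

Fix integers $N,R\ge1$. A {\em site} is a pair $(i,n)\in\mathbb Z/N\mathbb Z\times\mathbb Z$, with strand $i$ and {\em level} $n$. A configuration consists of integer heights $h_i$ with
\begin{equation}\label{E:rough}
L-R<h_i\le L,\qquad L=\max_i h_i,
\end{equation}
and of a color, red or blue, for each {\em occupied} site $(i,n)$, $n\le h_i$. Only finitely many sites are red. The {\em shape} is the vector $(h_i-L)_i$. The {\em tip} is the set of occupied sites above level $L-R$, and we call it red, or blue, if all its sites are. The {\em cap} is the largest $k$ such that all occupied sites above level $L-k$ are red.

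There are two kinds of transitions. In a {\em tip move}, a red monomer attaches to a strand or the top monomer of a strand detaches, subject to \eqref{E:rough}. The rates of tip moves are functions of the shape and of the colors in the tip. In a {\em hydrolysis}, a red site $y$ turns blue. This happens at rate
\[
r+\sum_{x\text{ blue}}J(x,y).
\]
The kernel $J\ge0$ is invariant under vertical shifts, and vanishes if the levels of $x$ and $y$ differ by more than $R$. It is positive if $y$ is directly above $x$, or is a neighbor of $x$ on the same level. Apart from $r\in(0,1)$, all rates are fixed.

Using the rates of a red tip at all times defines a process of heights, the {\em free red process}. The {\em free blue process} is defined likewise. We assume the following.
\begin{itemize}
\item[(A1)] For each free process, the finite Markov chain of shapes has only one closed class. We denote the resulting speeds of $L$ by $V$ (red) and $-W$ (blue).
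\item[(A2)] Nothing attaches to a blue tip, and $W>0$.
\item[(A3)] For each $k$ there is an $n_k$ such that every configuration whose tip is not blue can be given a cap of at least $k$ by at most $n_k$ tip moves of positive rate.
\end{itemize}
Assumption (A3) says that remnants can rescue. It holds, for instance, if a shortest strand can be extended whenever the tip is not blue.

We use Harris' graphical construction \cite{Harris}. It consists of independent Poisson processes: {\em marks} of rate $r$ at each site, {\em arrows} of rate $J(x,y)$ from $x$ to $y$, and a {\em clock} of a large fixed rate $\lambda$, whose rings carry uniform labels that select a tip move or no move. A {\em path} runs forward in time, staying at a site or following arrows, whether or not the sites are occupied. Then:
\begin{itemize}
\item[(P)] A site is blue at time $t$ if and only if a path leads to it, through occupied space-time points only, from a mark or from a site that is blue at time $0$.
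\end{itemize}
We write space-time points as (time, level), suppressing the strand. The letters $c,C$ denote positive constants which depend neither on $r$ nor on the initial configuration.

\begin{lemma}\label{L:speeds}
There are $v_+>0$ and $v_-\ge0$ with the following properties. Let $X_t$ be one of: the increment of $L$ in the free red process; the same in the free blue process; the highest level reached by paths starting at time $0$ from the levels $\le0$; the lowest level reached from the levels $\ge0$. Let $w=V,-W,v_+,-v_-$, respectively. Then for each $\eps>0$,
\begin{equation}\label{E:ld}
P\left(|X_t-wt|>\eps t+K\text{ for some }t\ge0\right)\le Ce^{-cK},\quad K\ge0.
\end{equation}
Moreover, if $-v_-+\eps\le n/t\le v_+-\eps$, then a path leads from a given point $(0,0)$ to a given point $(t,n)$ with probability at least $1-Ce^{-ct}$.
\end{lemma}

\begin{proof}
A free process regenerates at the integer times at which it has a fixed recurrent shape. The other two processes regenerate at the integer times at which the $R$ outermost levels, ending with $X_t$, have been reached on all strands. In each case, whatever the past, the next integer time is a regeneration with probability bounded below. Indeed, paths jump by at most $R$, so some site at most $R$ levels below the lowest of these $R$ levels, or on it, has been reached. From there, lateral and upward arrows can fill them while $X$ stays put. Since $X$ makes bounded jumps at a bounded rate, the durations and oscillations of the cycles have exponential tails, and \eqref{E:ld} follows from Cram\'er's theorem. The upward arrows give $v_+>0$.

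Paths from $(0,0)$ fill the levels $0,\dots,R-1$ in a time with an exponential tail. From then on this block reaches the same sites above it, or below it, as the corresponding half-space. By \eqref{E:ld}, except with probability $Ce^{-ct}$, some level in $(n-R,n]$ is therefore reached by time $(1-c)t$. From there, lateral and upward arrows lead to the given site in a time with an exponential tail.
\end{proof}

From now on we assume (A1)--(A3) and $V>v_+$. We put
\[
\Lambda=\log(1/r),\qquad \ell=r^{-5/8},\qquad H=\lceil r^{-2/3}\rceil,\qquad T_r=\exp(\Lambda^3),
\]
and take $r$ small. ``With high probability'' means with probability tending to one as $r\to0$.

Let $\tilde L$ be the length in the free red process, and call $\tilde L_t-n$ the {\em depth} of $(t,n)$. Consider the paths which start, at some time in a given interval $[j,j+1]$, from a depth of at least $d$. Apply \eqref{E:ld} from time $j$, with $K=d/4$, both to $\tilde L$ and to these paths. Since $V>v_+$, we get
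\begin{equation}\label{E:catch}
P\left(\text{one of these paths ever has depth less than }R\right)\le Ce^{-cd}.
\end{equation}

\begin{lemma}\label{L:escape}
{\rm(a)} If the initial cap is at least $k$, then the tip is red throughout $[0,t]$ with probability at least $1-Ce^{-ck}-Cr(t+1)$.

{\rm(b)} If the initial tip is not blue, then the cap at time $1$ is at least $k$ with probability at least $p_k>0$, where $p_k$ depends neither on $r$ nor on the configuration.
\end{lemma}

\begin{proof}
We have $L=\tilde L$ until a blue site appears in the tip. By (P) and \eqref{E:catch}, the initial blue sites cause this with probability at most $Ce^{-ck}$. The marks are independent of the clock and the arrows, so they cause it before time $t$ with probability at most $rN(t+1)\sum_{d\ge0}Ce^{-cd}$. This is (a). For (b), require that during $[0,1]$ the clock produces exactly the moves of (A3), and that no mark or arrow hits a site within $n_k+k+R$ levels of $L_0$.
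\end{proof}

\begin{lemma}\label{L:life}
A monomer which is red at a stopping time is still attached and red a time $\ell$ later with probability at most $2\exp(-r^{-1/5})$.
\end{lemma}

\begin{proof}
While the monomer is attached, all sites below it on its strand are occupied. Let $m=\lceil r^{-3/5}\rceil$. Except with probability $e^{-rm^2}$, one of the first $m$ of these sites receives a mark within time $m$. Since $m=o(\ell)$, upward arrows lead from that mark to the monomer within time $\ell-m$, except with probability $e^{-c\ell}$.
\end{proof}

Let $\mathcal E$ be the event that no monomer which is present at time $0$, or attaches before time $T_r$, remains attached and red for a time $\ell$. If initially there are $O(1/r)$ red monomers, then $\mathcal E$ has high probability by Lemma \ref{L:life}. By (A2),
\begin{equation}\label{E:finish}
\text{on $\mathcal E$, a blue tip throughout $[t,t+\ell]\subset[0,T_r]$ implies $\tau\le t+\ell$.}
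\end{equation}
A family of initial configurations, indexed by $r$, is called {\em capped} if the cap tends to infinity as $r\to0$ and there are at most $1/r$ red monomers.

\section{Catastrophe times}\label{S:cat}

Put $U=(V+v_+)/2$ and $f(t)=L_t-Ut$. A time $s\ge\rho$ is a {\em peak of radius $\rho$} if $f(t)\le f(s)$ whenever $|t-s|\le\rho$. When $v_-<W$, define $q$ by \eqref{E:main}. Note that $q>1$.

\begin{lemma}[Peaks are rare]\label{L:peak}
Suppose that $v_-<W$. Let $0<a<1/2$ and $D=r^{-a}$. Uniformly in the initial configuration, the probability that $[D,D+1]$ contains a peak of radius $D$ is at most
\[
\exp\left\{-\left(\frac{a(1-a)}{\log q}-o(1)\right)\Lambda^2\right\}.
\]
\end{lemma}

\begin{proof}
Take $L_0=0$. Fix a small $\eps>0$, a number $\delta\in(0,a/3)$, and $b$ with $b(1-2a)>1/\log q$. Let $K=\lceil\Lambda^3\rceil$, and let $B$ be the box $0\le t\le3D$, $|n|\le(6\lambda+2)D$. Consider the following properties, in which $0\le u\le t\le3D$.
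\begin{itemize}
\item[(i)] The clock rings at most $2\lambda(t-u)+K$ times in $[u,t]$.
\item[(ii)] Every path from a point $(u,m)$ to a point $(t,n)\in B$ satisfies
\[
-(v_-+\eps)(t-u)-K\le n-m\le(v_++\eps)(t-u)+K.
\]
\item[(iii)] If the tip is red throughout $(u,t)$, then
\[
|L_t-L_u-V(t-u)|\le\eps(t-u)+K.
\]
The same holds for a blue tip, with $-W$ in place of $V$.
\item[(iv)] The box $B$ contains at most $b\Lambda$ marks.
\item[(v)] The interval $[0,3D]$ splits into at most $K$ intervals of length at most one and at most $2K+1$ {\em runs}. During a run the tip is red throughout or blue throughout. When a red run ends before time $3D$, the tip contains a blue site.
\end{itemize}
Properties (i)--(iii) fail with probability at most $e^{-c\Lambda^3}$. This follows from Poisson tails and from \eqref{E:ld}, summed over integer starting times, over shapes, and over half-spaces with boundary in $[-D^2,D^2]$. Property (iv) fails with probability at most $(Cr^{1-2a})^{b\Lambda}$.

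For (v), put $\sigma_0'=0$. Let $\sigma_j$ be the first time $\ge\sigma'_{j-1}$ at which the tip is not blue, and $\sigma_j'$ the first time $\ge\sigma_j+1$ at which it is not red. The runs are $[\sigma'_{j-1},\sigma_j)$ and $[\sigma_j+1,\sigma'_j)$. By Lemma \ref{L:escape} with a large fixed $k$, given the past at time $\sigma_j$ we have $\sigma_j'>\sigma_j+3D$ with probability bounded below. So (v) fails with probability at most $e^{-cK}$.

All these probabilities are negligible, and we assume (i)--(v). Near a peak $s$ we move the origin to $(s,L_s)$, and call $\max(|t|,|n|)$ the {\em norm} of $(t,n)$. In Steps 1 and 2, $s$ is any peak of a radius $\rho\le D$ with $s+\rho\le3D$, so that in the new coordinates
\begin{equation}\label{E:peak}
L_t\le Ut,\quad |t|\le\rho.
\end{equation}
The constants in these two steps do not depend on $\eps$.

\smallskip
{\em Step 1. There is a $C_1$ such that, for $K\le y\le\rho/C_1$, every blue point of norm at most $y$ is reached, through occupied points, from a mark of norm at most $C_1y$.}

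Let $(t,n)$ be the blue point, and let $(u,m)$, $u\ge-\rho$, lie on the path given by (P). By (ii) and \eqref{E:peak},
\[
n-(v_++\eps)(t-u)-K\le m\le L_u\le Uu.
\]
Since $U>v_+$ and $\eps$ is small, the norm of $(u,m)$ is less than $C_1y$. In particular the path does not extend back to time $-\rho$. Hence it starts at a mark.

\smallskip
{\em Step 2. There is an $M$ such that, for $K^3\le y\le\rho/M$, some mark has its norm in $(y,My]$.}

Let $Y=M'y$, with $M'$ large. By (i), the sites of the tip have norm at most $C_2Y$ during $[0,Y]$. Put $M=C_1C_2M'$ and suppose that there is no such mark. By Step 1, every blue site in the tip at a time $t\in[y,Y]$ is then reached from a mark of norm at most $y$. This has two consequences, with constants independent of $M'$.

First, by (ii), if the tip is not red at a time $t\in[y,Y]$, then
\begin{equation}\label{E:above}
L_t\ge-(v_-+\eps)t-Cy.
\end{equation}
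Second, let a red run end at $t\in(y,Y)$, and let $u$ be the larger of $y$ and the start of the run. The path which enters the tip at time $t$ has level at most $L_u$ at time $u$. So $L_t-L_u\le(v_++\eps)(t-u)+K+R$, and (iii) gives $t-u\le CK$.

Let $t^*$ be the supremum of the times in $[y,Y)$ at which the tip is not red, with $t^*=y$ if there are none. By the second consequence and (v), blue runs cover $[y,t^*]$ except for a set of measure at most $CK^2$. Thus (i) and (iii) give
\[
L_{t^*}\le Cy-(W-\eps)t^*.
\]
As $W>v_-$, comparison with \eqref{E:above} shows that $t^*\le Cy$. The tip is red on $(t^*,Y)$, whence $L_Y\ge(V-\eps)Y-Cy$. For large $M'$ this contradicts \eqref{E:peak}.

\smallskip
{\em Step 3. Let $A=r^{-\delta}$. The interval $[0,3D]$ splits into a number of {\em stretches} which is bounded independently of $r$, and on each of them
\begin{equation}\label{E:stretch}
|L_t-L_u-w(t-u)|\le\eps|t-u|+A^2,
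\end{equation}
with $w=V$ or $w=-W$. If $w=-W$, every subinterval of length $A^2$ contains a time at which the tip is blue.}

Call a run long if its length is at least $A$. Suppose that a long run is red and the next long run is blue. Let $I$ be the closed interval from the start of the first to the end of the second. By (iii), $f(t+A/2)>f(t)$ for $t\in I$ within $A/4$ of the left end, and $f(t-A/2)>f(t)$ for $t\in I$ within $A/4$ of the right end. The maximum of $f$ on $I$ is attained, since $f$ is right-continuous and decreases between jumps. It is therefore attained at a peak of radius $A/4$ which is further than $A/4$ from both ends.

By Step 2, $B$ contains at least $c\delta\Lambda$ marks whose times are interior to $I$. Different intervals $I$ have disjoint interiors, so by (iv) there are at most $b/(c\delta)$ of them. Hence we can cut $[0,3D]$, at ends of runs, into boundedly many stretches, in each of which all long runs have the same color. By (v), the complement of the long runs has measure $O(KA)$. The claim now follows from (i) and (iii).

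\smallskip
{\em Step 4. Counting marks.} Let $s\in[D,D+1]$ be a peak of radius $D$, and center the coordinates there. Call $y\in[A^3,\eps D]$ {\em regular} if no endpoint $t$ of a stretch satisfies $\eps y\le|t|\le y/\eps$. By Step 3, the other values of $y$ have bounded measure with respect to $dy/y$.

Let $y$ be regular. By (i), $L_u=O(\eps y)$ for $|u|\le\eps y$. Here and below, the constants in $O(\eps\,\cdot)$ do not depend on $\eps$. Each of the intervals $[-y/\eps,-\eps y]$ and $[\eps y,y/\eps]$ lies in one stretch. Comparing \eqref{E:stretch} with \eqref{E:peak} at $t=\pm y/\eps$, we see that $w=V$ on the first and $w=-W$ on the second. Therefore
\begin{equation}\label{E:tent}
L_u=\min(Vu,-Wu)+O\left(\eps(y+|u|)\right),\quad|u|\le y/\eps,
\end{equation}
and there is a blue point within $O(\eps y)$ of $(y,-Wy)$. By Step 1 it is reached from a mark $(u,m)$, on an occupied site, of norm at most $C_1(W+2)y$. We say that this mark {\em serves} $y$. From (ii) and \eqref{E:tent},
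\begin{align*}
v_+u-m&\le(W+v_+)y+O(\eps y),\\
-v_-u-m&\ge(W-v_-)y-O(\eps y),\\
Vu-m&\ge-O(\eps y).
\end{align*}
Inserting the last two inequalities into the identity
\[
(V+v_-)(v_+u-m)=(V-v_+)(-v_-u-m)+(v_++v_-)(Vu-m),
\]
we obtain
\[
\frac yq-O(\eps y)\le\frac{v_+u-m}{W+v_+}\le y+O(\eps y).
\]
The middle term depends only on the mark. So the values of $y$ served by one mark lie in an interval whose endpoints have ratio $q_\eps=q+O(\eps)$.

The regular $y\le Y$ have measure $\log(Y/A^3)-O(1)$ for $A^3\le Y\le\eps D$, and each of them is served. Hence there are at least $j$ marks of norm at most $y_j=CA^3q_\eps^j$, for every $j$ up to a deterministic number
\[
j_*=(a-3\delta)\Lambda/\log q_\eps-O(1).
\]

\smallskip
{\em Step 5. The probability.} In the original coordinates, $L_s$ takes one of $O(D)$ values $n$. By Step 4 there are distinct marks $z_1,\dots,z_{j_*}$ with $z_j$ within distance $y_j+1$ of $(D,n)$. For fixed $n$, the expected number of such sequences is at most
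\[
\prod_{j=1}^{j_*}Cry_j^2
=\exp\left\{-\frac{(a-3\delta)(1-a-3\delta)}{\log q_\eps}\Lambda^2+O(\Lambda)\right\}.
\]
Sum over $n$. Since $\eps$ and $\delta$ can be taken arbitrarily small, the lemma follows.
\end{proof}

\begin{lemma}[The cascade]\label{L:cascade}
Suppose that $v_-<W$. Let $0<a<2/3$ and $\bar a=\min(a,1/2)$. Uniformly in the initial configuration, the probability that the tip is blue throughout some subinterval of $[0,3H]$ of length $r^{-a}$ is at least
\[
\exp\left\{-\left(\frac{\bar a(1-\bar a)}{\log q}+o(1)\right)\Lambda^2\right\}.
\]
\end{lemma}

\begin{proof}
If the tip is blue throughout $[0,r^{-a}]$, the event occurs. Otherwise we restart when the tip first fails to be blue. By Lemma \ref{L:escape}(b), at the cost of a constant factor we may then restart once more, with a cap of at least $k$, a large constant.

Let $\tilde L$ follow the free red process for a time $H$, stay frozen for one unit of time, and follow the free blue process afterwards. We condition on the clock not ringing during the frozen unit, which costs a factor $e^{-\lambda}$. Move the origin to $(H,\tilde L_H)$, so that the start is at time $-H$, and measure depths from $\tilde L$. Described by time, strand and depth, the marks form a Poisson process which is independent of the clock and the arrows.

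Fix $\kappa\in(1,q)$, and then $\mu$ with
\[
\frac{V-v_+}{W+v_+}<\mu<\kappa\mu<\frac{V+v_-}{W-v_-}.
\]
For $t\in[\mu,\kappa\mu]$, the slope from $(-1,-V)$ to $(t,-Wt)$ lies in the open interval $(-v_-,v_+)$. Choose $\eta>0$ so small that this remains true for the endpoint $((1-\eta)t,-Wt)$. Then choose $\eps$ small, and finally $y_0$ large. Put $y_j=y_0\kappa^j$, and let $j_*$ be the first index with $\mu y_{j_*+1}\ge3r^{-a}$. Note that $y_{j_*}=o(H)$. Put
\[
d(t)=\min\left\{\Lambda^2,\tfrac\eps2\max(|t|,y_0)\right\}.
\]
We require the following of the marks.
\begin{itemize}
\item[(M1)] For $0\le j\le j_*$ there is a mark with time in $[-(1+\eps)y_j,-y_j]$ and depth in $[\eps y_j,2\eps y_j]$. Call the first such mark $z_j$.
\item[(M2)] During $(0,1]$, every site with depth in $[0,W\mu y_0]$ is marked.
\item[(M3)] No mark has a time $t\in[-H,0]$ and a depth in $[0,d(t))$.
\end{itemize}
These conditions concern disjoint regions. Condition (M2) has probability at least $r^C$, and (M3) has high probability because $rH\Lambda^2\to0$. So their joint probability is at least
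\begin{equation}\label{E:cost}
r^C\prod_{j=0}^{j_*}c\min(1,ry_j^2)=\exp\left\{-\frac{\bar a(1-\bar a)}{\log\kappa}\Lambda^2+O(\Lambda)\right\}.
\end{equation}

Fix such marks, and put $t_n=(1-\eta)|n|/W$. We claim that with probability at least $1/2$ the clock and the arrows have the following properties.
\begin{itemize}
\item[(E1)] $|\tilde L_t-\min(Vt,-Wt)|\le\eps\max(|t|,y_0)$ for all $t\ge-H$.
\item[(E2)] Every path which starts at an initial blue site, or at a time $t\in[-H,0]$ from a depth of at least $d(t)$, keeps a depth of at least $R$ up to time $0$.
\item[(E3)] For $j\le j_*$ and $-W\mu y_{j+1}\le n\le-W\mu y_j$, a path leads from $z_j$ to each of the $N$ points $(t_n,n)$.
\item[(E4)] Every path to such a point has, at each time $t\in[0,t_n]$, a level of at most $n+W(t_n-t)+\eps|n|$.
\end{itemize}
For (E1) and (E4), sum \eqref{E:ld} over integer starting times and over $n$, using $v_-<W$. For (E2), sum \eqref{E:catch}. Property (E1) depends only on the clock, and places $z_j$ within $O(\eps y_j)$ of $(-y_j,-Vy_j)$. Given (E1), the last part of Lemma \ref{L:speeds} shows that (E3) fails with probability at most $\sum_jCy_je^{-cy_j}$. Altogether, the probability of failure is at most $C(e^{-ck}+e^{-cy_0}+He^{-c\Lambda^2})$, which proves the claim.

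Assume all seven conditions. By (P), (M3) and (E2), the tip is red up to time $0$. By (M2), all occupied sites of level $\ge-W\mu y_0$ are blue at time $1$. Let $t'>1$ be the next time at which the tip is not blue. Up to time $t'$ we have $L=\tilde L$, and nothing attaches during $[0,t']$.

Suppose that $t'\le1+r^{-a}$. At time $t'$ the tip contains a red site, of some level $n<-W\mu y_0$. By (E1),
\[
|n|\le Wt'+\eps\max(t',y_0)+R.
\]
Hence $|n|\le W\mu y_{j_*+1}$ and, since $\eps$ is small compared with $\eta$, also $t_n<t'$. Consider the path of (E3) to this site. Up to time $0$ it stays below the tip, by (E2). At a time $t\in[0,t_n]$ its level is at most $-Wt-(\eta-\eps)|n|$ by (E4), whereas $L_t-R\ge-Wt-O(\eps|n|)$. So the path visits only occupied points, and the site is blue at time $t_n$. It is then still blue at time $t'$, a contradiction.

Thus the tip is blue throughout $[1,1+r^{-a}]$. Since $\kappa<q$ was arbitrary, \eqref{E:cost} gives the lemma.
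\end{proof}

For $a>0$, denote by $\tau_a$ the first time $t$ with $L_t\le\max_{u\le t}L_u-r^{-a}$.

\begin{theorem}[Slow backward front]\label{T:slow}
Assume {\rm(A1)--(A3)}, $V>v_+$ and $v_-<W$, and let the initial configurations be capped. Then, in probability as $r\to0$,
\[
\frac{\log\tau}{\log^2(1/r)}\longrightarrow\frac1{4\log q},
\qquad
\frac{\log\tau_a}{\log^2(1/r)}\longrightarrow\frac{a(1-a)}{\log q},\quad0<a\le\frac12.
\]
\end{theorem}

\begin{proof}
For the upper bounds, let $a'\in(0,2/3)$ and let $\pi$ be the bound of Lemma \ref{L:cascade} for $a'$. By the Markov property, with high probability the tip is blue throughout an interval of length $r^{-a'}$ before time $3H\Lambda/\pi<T_r$. If $a'>5/8$, then \eqref{E:finish} gives the upper bound for $\tau$. If $a'>a$, then $L$ falls by at least $r^{-a}$ during that interval, except with probability $CT_r\exp(-cr^{-a'})$, by \eqref{E:ld}. Letting $a'\downarrow a$ gives the upper bound for $\tau_a$.

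For the lower bounds, let $0<a'<a$ and $D=r^{-a'}$. Let $T=\exp(\chi\Lambda^2)$, where $0<\chi<a'(1-a')/\log q$. The following three events have high probability. First, $[D,T]$ contains no peak of radius $D$, by Lemma \ref{L:peak} applied from each integer time. Second, $f(3D)>\max_{t\le D}f(t)$, by Lemmas \ref{L:speeds} and \ref{L:escape}(a). Third, the clock rings at most $r^{-a}/2$ times in every subinterval of $[0,T]$ of length $3D$.

Suppose that these events occur and $\tau_a\le T$. Then $\tau_a>3D$. Let $s$ maximize $f$ on $[0,\tau_a]$. The second event gives $s>D$. Since $f(s)-f(\tau_a)\ge r^{-a}$, the third gives $\tau_a-s>D$. So $s$ is a peak of radius $D$, contradicting the first. Letting $a'\uparrow a$ gives the lower bound for $\tau_a$.

Finally, the tip is blue forever after time $\tau$. Hence $\tau_{1/2}\le\tau+1/r$ with high probability, and the lower bound for $\tau$ follows.
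\end{proof}

Define the time scale
\[
\theta=\theta_r=\inf\{t:P(\tau>t)\le1/e\}.
\]
In the setting of Theorem \ref{T:slow} we have $\log\theta\sim\Lambda^2/(4\log q)$.

\begin{theorem}[Fast backward front]\label{T:fast}
Assume {\rm(A1)--(A3)}, $V>v_+$ and $v_->W$, and let the initial configurations be capped. Then $c\le r\theta_r\le C$ for small $r$.
\end{theorem}

\begin{proof}
The lower bound follows from Lemma \ref{L:escape}(a). For the upper bound, we first show that for large $k$ the following holds: if $L_0=0$ and all occupied sites of level $\ge-k$ are blue, then the tip stays blue forever with probability at least $1/2$.

Choose $\kappa>1$ and $w$ with $\kappa W<w<v_-$. Put $m_j=\lceil k\kappa^j\rceil$ and $t_j=(m_j-k)/w$. By Lemma \ref{L:speeds}, with probability at least $1/2$ two things are true for all $j\ge0$. The free blue process is above $-m_j+2R$ at time $t_{j+1}$. Also, each site with level in $[-m_{j+1},-m_j)$ is reached at time $t_{j+1}$ by a path from $(t_j,-m_j)$.

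Suppose that the tip has been blue up to time $t_j$, and that all occupied sites of level $\ge-m_j$ are then blue. Up to time $t_{j+1}$ the tip stays blue, and all levels below $-m_j+R$ stay occupied. Start each of the paths at its last visit to the levels $\ge-m_j$. This visit is at a blue site below level $-m_j+R$, and the rest of the path is occupied. So our supposition holds for $j+1$, and the assertion follows by induction.

Now start from any configuration, and wait for a mark at level $L-R$ on a fixed strand. This takes a mean time $1/r$. Since $v_->0$, there are downward arrows. Together with the lateral and upward ones, they turn all occupied sites of level $\ge L-k$ blue within unit time, while the clock is silent, with probability bounded below. So with probability bounded below the tip is blue during the following $\ell$ units of time. If it is not, we try again. The first success takes a mean time of at most $C/r$, and \eqref{E:finish} completes the proof.
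\end{proof}

The next argument follows the pathwise approach to metastability of \cite{CGOV}.

\begin{corollary}[Exponential law]\label{C:exp}
Under the assumptions of Theorem \ref{T:slow} or of Theorem \ref{T:fast},
\[
P(\tau>x\theta)\longrightarrow e^{-x},\quad x>0,
\]
and $\theta^{-1}\sup_{t\le\tau}|L_t-L_0-Vt|\to0$ in probability. Up to a factor $1+o(1)$, the scale $\theta$ is the same for all capped families.
\end{corollary}

\begin{proof}
Take two capped families. Run them independently until the shapes of their free red processes agree. By (A1) this time is tight. So with high probability both tips have stayed red, and both caps still tend to infinity in probability. Shift both to $L=0$, reset time to $0$, and from now on use the same marks, arrows and clock.

By Lemma \ref{L:escape}(a), with high probability both tips stay red until time $H$, so the occupied sets agree. By Lemma \ref{L:life}, the monomers which at time $H$ have been attached for longer than $\ell$ are blue in both copies, with high probability. By Lemma \ref{L:speeds}, with high probability the others lie above level $UH$, and no path from the initially occupied sites gets there by time $H$. By (P), the two configurations then coincide at time $H$. Hence $G(t)=P(\tau>t)$ is the same for both families up to $o(1)$, uniformly in $t$.

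Let $k_r\to\infty$ so slowly that $p_{k_r}H/\ell\to\infty$. Call a configuration good if its cap is at least $k_r$ and it has at most $1/r$ red monomers. Let $\sigma$ be the first time $\ge t$ with a good configuration. Then, uniformly in $t\le T_r-H$,
\begin{equation}\label{E:return}
P(\tau>t+H,\ \sigma>t+H)\longrightarrow0.
\end{equation}
Indeed, on $\mathcal E\cap\{\tau>t+H\}$ the tip is never blue for a time $\ell$ in a row before $t+H$, by \eqref{E:finish}. So Lemma \ref{L:escape}(b) provides $cH/\ell$ successive trials in $[t+\ell,t+H]$. In that interval the number of red monomers is at most the number of rings in $[t,t+H]$, which is less than $1/r$ with high probability.

The strong Markov property at $\sigma$ now gives
\[
G(t+H+u)\le G(t)G(u)+o(1),\qquad G(t+u)\ge G(t+H)G(u)-o(1).
\]
We have $H=o(\theta)$ and $\theta=o(T_r)$. So every subsequential limit of the monotone functions $x\mapsto G(x\theta)$ is multiplicative at its continuity points. It is at least $1/e$ for $x<1$ and at most $1/e$ for $x>1$. Hence it equals $e^{-x}$. This proves the first and the last assertion.

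For the second, let $H'=r^{-3/4}$. By \eqref{E:return} and Lemma \ref{L:escape}(a), on $\{\tau>t+H'\}$ the tip is red throughout $[t+H,t+H']$, up to an event of probability $o(1)$. Increments of $L$ are dominated by Poisson variables, so Lemma \ref{L:speeds} gives
\[
\mathbb E\left[\,|L_{t+H'}-L_t-VH'|\,;\ \tau>t+H'\right]=o(H'),
\]
uniformly in $t\le x\theta$. Sum over the blocks of length $H'$ in $[0,x\theta]$. With high probability no block contains more than $2\lambda H'=o(\theta)$ rings. Since $x$ is arbitrary, the assertion follows.
\end{proof}

\section{An example from queueing theory}\label{S:example}

Take $N=R=1$. Let monomers attach to a red tip at rate $1/\alpha$, and let a blue tip detach at rate $1/\gamma$. There are no other tip moves. Let a blue monomer convert the one above it at rate $1/\beta$, and no other. For $r=0$ this is the tandem queue of \cite{Bauer}, except that arrivals stop when the first queue, the red one, is empty. For $r>0$, each waiting customer also leaves the first queue at rate $r$ and starts to serve those behind her. We consider the overloaded case $\beta>\alpha$. Assumptions (A1)--(A3) hold, and
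\[
V=\frac1\alpha,\quad W=\frac1\gamma,\quad v_+=\frac1\beta,\quad v_-=0,\qquad q=\frac{\beta+\gamma}{\beta-\alpha}.
\]
So Theorem \ref{T:slow} applies. Let $\theta$ be the scale of a capped family.

We now add rescue and a floor. When no red monomer is present, one attaches at a rate $\nu=\nu_r>0$. Monomers of level $\le0$ never detach. Let $Z_k$ be the length just before the $k$-th rescue. Then
\[
Z_{k+1}=\max(0,Z_k+Y_k-M_k).
\]
Here $Y_k$ is the gain in length until the red monomers are next exhausted, and $P(M_k\ge j)=g^j$ with $g=1/(1+\gamma\nu)$. All these variables are independent, so the steps $Y_k-M_k$ have a geometric left tail.

\begin{corollary}[Khintchine-Pollaczek formula]
Suppose that $\beta>\alpha$ and that, as $r\to0$,
\[
\gamma\nu\theta\left(\frac1\alpha-\frac1\beta\right)\longrightarrow b\in(0,1).
\]
Then, for small $r$, $Z_k$ converges in law to a finite variable $Z$. With $\Phi(s)=\mathbb E[s^{Y_1}]$,
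\begin{equation}\label{E:KP}
\mathbb E[s^Z]=\frac{g-(1-g)\mathbb E[Y_1]}{g-(1-g)s\frac{1-\Phi(s)}{1-s}},\quad0\le s<1,
\end{equation}
and, as $r\to0$,
\[
P(Z>x\theta)\longrightarrow b\,e^{-(1-b)\alpha x},\quad x>0.
\]
\end{corollary}

\begin{proof}
Start from one red monomer. With high probability no mark hits a red site before time $r^{-1/4}$. Until then the cap is an overloaded M/M/1 queue, which empties with probability $\alpha/\beta$ and otherwise tends to infinity. By Corollary \ref{C:exp}, $Y_1/\theta$ converges in law to a variable which is $0$ with probability $\alpha/\beta$, and otherwise exponential with mean $1/\alpha$.

We show that the means converge too. Start with $j\ge1$ red monomers, and stop the process at $\tau$. The marks remove these $j$ by time $\theta$, except with probability at most $je^{-r\theta}$. The proof of \eqref{E:return} uses the initial configuration only through the disappearance of its red monomers. Applying it with $t=\theta$, we get $P(\tau>3\theta)\le1/3+je^{-r\theta}$. Also, the mean number of red monomers at time $3\theta$ is at most $\lambda/r+je^{-r\theta}$. Thus, if $a_n=P(\tau>3n\theta)$ and $e_n$ is the mean number of red monomers at time $3n\theta$, then
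\[
a_{n+1}\le a_n/3+e^{-r\theta}e_n,\qquad e_{n+1}\le\lambda a_n/r+e^{-r\theta}e_n.
\]
Since $r\theta\ge1/r$, the sequence $a_n+r^2e_n$ is at least halved at each step. Starting from one red monomer, we get $a_n\le2^{1-n}$. As $Y_1-1$ is at most the number of rings before $\tau$, the variables $Y_1/\theta$ are uniformly integrable. Whence
\[
\mathbb E[Y_1]/\theta\to1/\alpha-1/\beta,\qquad\mathbb E[Y_1]/\mathbb E[M_1]\to b<1.
\]
So the random walk with steps $Y_k-M_k$ drifts to $-\infty$, and $Z$ exists and has the law of its supremum.

For an integer $y\ge0$, summing a geometric series gives
\[
(s-g)\,\mathbb E\left[s^{\max(0,y-M_1)}\right]=(1-g)s^{y+1}-(1-s)g^{y+1}.
\]
Substitute $y=Z+Y_1$. By stationarity, $\left(s-g-(1-g)s\Phi(s)\right)\mathbb E[s^Z]$ is a constant multiple of $1-s$. Letting $s\uparrow1$ identifies the constant and yields \eqref{E:KP}. This is the formula of \cite[Section 4]{Bauer}, with the tie probability $\zeta$ of that paper equal to $1-g$.

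Finally, put $s=e^{-z/\theta}$ with $z>0$. Then $g\to1$, and $1-\Phi(s)$ tends to $(1-\alpha/\beta)z/(\alpha+z)$. Hence
\[
\mathbb E\left[e^{-zZ/\theta}\right]\longrightarrow\frac{1-b}{1-b\alpha/(\alpha+z)}=1-b+b\,\frac{(1-b)\alpha}{(1-b)\alpha+z},
\]
which is the Laplace transform of the stated law.
\end{proof}

\end{document}
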